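# Factorizable Risk Measures and the Minimax Optimality of Expectile Regression for Bounded Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tail factor model assumes that a risk measure of the entries of a large data matrix has low rank, and leaves the distributions otherwise free. We determine when such a model can be estimated from independent entries. For any continuous functional on a weakly compact class of laws, we find the exact limit of the minimax risk as the number of entries per parameter grows.

For responses in $[0,1]$, each observed once, expectiles are the only law-invariant coherent risk measures for which the minimax risk tends to zero. Apart from a degenerate case, every such measure has an associated expectile. In the pure factor model, and at levels not extremely close to one, the minimax risk is, up to universal constants, the squared distance to that expectile plus a parametric term. Nuclear norm penalized expectile regression attains this rate when the level is bounded away from one.

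For expected shortfall on $[0,1]$ at a fixed level, $k$ replicates per entry reduce the limiting root mean squared error to the exact order $k^{-2}$. For spectral measures on $[0,1]$ with a smooth, strongly concave distortion, the best $L$ auxiliary factor models reduce it to the exact order $L^{-2}$.

**Keywords:** factor analysis, expectile regression, coherent risk measure, expected shortfall, elicitability, minimax risk

## 1 Introduction

The tail events of a large cross-section are often described by a few latent factors. One chooses a measure of tail risk, evaluates it on the distribution of each entry of the data matrix, and assumes that the resulting matrix has low rank. The rest of each distribution is left free, so the factors of the tail need not be those of the center. Chao et al. (2018) develop this model for the expectiles of Newey and Powell (1987), and bound the error of a nuclear norm penalized estimator. Chao et al. (2021) and Chen et al. (2021) treat quantiles. In finance the measure of interest is often a coherent one, above all expected shortfall, for which Hou et al. (2026) fit a factor model after a first-stage quantile regression.

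These methods minimize a loss, so the choice of the measure has been guided by *elicitability*, the existence of a loss whose expectation the measure minimizes. Elicitability requires convex level sets (Osband, 1985; Gneiting, 2011). Expectiles are the only elicitable law-invariant coherent risk measures (Weber, 2006; Bellini and Bignozzi, 2015; Ziegel, 2016; Delbaen et al., 2016). Dimitriadis et al. (2024) connect consistent losses to M-estimation, and Noarov and Roth (2023) connect convex level sets to calibration. Other measures may become elicitable with auxiliary functionals (Fissler and Ziegel, 2016; Frongillo and Kash, 2021) or with repeated observations (Casalaina-Martin et al., 2017). This theory says when a suitable loss exists. It does not give the smallest error attainable when there is none, or say whether a measure that can be estimated accurately must be close to an expectile.

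In this paper, we answer both questions for arbitrary estimators. Theorem 2.1 treats a continuous functional on a weakly compact class of laws, with independent entries. Its minimax mean squared error converges to $D^2/4$, where $D$ is the largest distance between two levels of the functional whose mixtures can coincide.

Our main result concerns law-invariant coherent risk measures and responses in $[0,1]$, each observed once. Except in a degenerate case, where the risk is at least $1/16$, we associate with such a measure $T$ an expectile level $\tau$. Let $\eta$ be the uniform distance from $T$ to the $\tau$-expectile. Theorems 2.2 and 2.3 show that no estimator has worst-case root mean squared error below $\eta/6$, at any sample size. In the pure factor model of size $n\times m$ and rank $r$, the minimax risk is

$$
\eta^2+\min\Big\{1,\ \frac{r(n+m)}{(1-\tau)nm}\Big\}
$$

up to universal constants, provided that $(1-\tau)(n+m)\ge\log(n+m)$. For $\tau$ bounded away from one, the estimator of Chao et al. (2018) attains this rate. Their method was motivated by computational convenience, but in this setting it is rate optimal *whichever of these coherent measures is the target*.

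We also quantify the two usual remedies, again for responses in $[0,1]$. For expected shortfall at a fixed level, we compute $D$ exactly and show that $k$ replicates per entry give $D\asymp k^{-2}$. By comparison, no statistic of a single entry has worst-case bias of smaller order than $k^{-1}$. For a spectral measure with a smooth, strongly concave distortion, the best choice of $L$ continuous auxiliary functionals gives $D\asymp L^{-2}$.

Several tools are classical. Testing between convex hulls goes back to Le Cam and was developed for functionals by Donoho and Liu (1991). Estimators built from pairwise tests are due to Birgé (1983) and Baraud et al. (2017). Lower bounds by moment matching appear in Lepski et al. (1999), and our use of the Borsuk–Ulam theorem follows Hobby and Rice (1965). To our knowledge, the exact limit, the linear stability bound of Theorem 2.2 and the rates above are new.

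Section 2 gives the model, the limiting risk and the results for coherent measures. Section 3 studies replicates and auxiliary factor models, and Section 4 concludes. Proofs are in the appendices.

## 2 Method

### 2.1 Model

Write $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$ and $\|\cdot\|$ for the Frobenius, nuclear and spectral norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Let $\delta_x$ be the point mass at $x$ and $B_q$ the Bernoulli law with mean $q$. For $\tau\in[1/2,1)$ put

$$
\alpha=1-\tau,\qquad \psi_\tau(u)=|\tau-\mathbf 1\{u<0\}|\,u,\qquad \rho_\tau(u)=u\psi_\tau(u).
$$

The expectile $e_\tau(P)$ is the zero of $t\mapsto\mathsf E_P\psi_\tau(Y-t)$. The letters $c$ and $C$ denote positive universal constants.

Let $\mathcal P$ be a class of laws, $T:\mathcal P\to[0,1]$ a known functional, and $\mathbf X\in\mathbb R^{n\times p}$ a fixed design with rows $X_i^\top$. For $i\le n$ and $j\le m$ we observe $k$ independent draws, collected in $Y_{ij}$, from an unknown law $P_{ij}\in\mathcal P$. The factor model is

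$$
T(P_{ij})=X_i^\top\mathbf\Gamma_{\cdot j},\qquad \operatorname{rank}(\mathbf\Gamma)\le r. \tag{2.1}
$$

The target is $\mathbf M=\mathbf X\mathbf\Gamma$. We may also be given auxiliary functionals $U=(U_1,\dots,U_L):\mathcal P\to[0,1]^L$, each assumed to satisfy (2.1) with its own coefficient matrix. Unless stated otherwise, $k=1$ and $L=0$.

We assume (A1) throughout, and (A2) where it is stated.

(A1) The $Y_{ij}$ are independent. The design has rank $p$, its column space contains $(1,\dots,1)^\top$, and $1\le r\le\min(p,m)$.

(A2) $\mathcal P$ is a weakly compact set of laws on a Polish space, and $T$ and $U$ are weakly continuous.

The case $\mathbf X=\mathbf I_n$ is the *pure factor model*. More generally, a design is *balanced* if its column space is spanned by the indicators of $p$ groups of $n/p$ rows each. Define the number of entries per parameter and the minimax risk by

$$
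N=\frac{nm}{r(p+m)},\qquad \mathcal R=\inf_{\widehat{\mathbf M}}\ \sup\ \frac{\mathsf E\|\widehat{\mathbf M}-\mathbf M\|_{\rm F}^2}{nm}.
$$

The supremum runs over all arrays $(P_{ij})$ that satisfy the model.

### 2.2 The Limiting Risk

For a probability measure $\mu$ on $\mathcal P$, let $Q_\mu=\int P^{\otimes k}\,\mu(dP)$. Say that $\mu$ has *level* $t$ if $(T,U)$ is constant $\mu$-almost surely and the value of $T$ is $t$. Define

$$
D=\sup\{|t-t'|:\ \mu\text{ has level }t,\ \ \mu'\text{ has level }t',\ \ Q_\mu=Q_{\mu'}\}. \tag{2.2}
$$

**Theorem 2.1 (Exact limiting risk).** *Under (A1) and (A2), $\mathcal R\ge D^2/4$ for all $n,m,p,r$. For fixed $\mathcal P,T,U$ and $k$,*

$$
\mathcal R\to D^2/4\qquad\text{as }N\to\infty,
$$

*uniformly over the dimensions, the rank and the design.*

The proof is in Appendix A. It assumes neither a minimal factor strength nor an eigenvalue gap.

If $\mathcal P$ is convex, $k=1$ and $L=0$, then $D=0$ exactly when every level set of $T$ is convex. Indeed, a compact convex level set contains all mixtures of its elements. Conversely, a mixture that leaves a level set can be compared with the point mass at that mixture. Under (A2), convex level sets are thus necessary and sufficient for uniformly consistent estimation by any method.

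**Remark 2.1 (Factors and loadings).** Suppose that $\mu,\mu'$ attain $D>0$, with $t'=t+D$. In the pure factor model take any $0$–$1$ matrix $\mathbf C$ of rank less than $r$. Draw $P_{ij}$ from $\mu$ where $\mathbf C_{ij}=0$ and from $\mu'$ elsewhere. Then $\mathbf M_{ij}=t+D\mathbf C_{ij}$, while the data are i.i.d. with a law that does not depend on $\mathbf C$. The obstruction therefore also affects the factors, the loadings and their number.

**Remark 2.2 (Random design).** The lower bound persists when the rows are i.i.d., as in Chao et al. (2018), and $X_i$ has an atomless law and includes an intercept. Cut the covariate space into $J$ cells of equal probability. For each cell and response, draw the conditional law independently from $\mu$, or from $\mu'$. Outside an event of probability at most $n^2/J$, no two $X_i$ share a cell, and then the two priors give the same law of the data. Let $J\to\infty$. This device is familiar from Ritov and Bickel (1990).

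### 2.3 Coherent Risk Measures

From now on $\mathcal P$ is the class of all laws on $[0,1]$, unless another class is named. In this subsection $T$ is a law-invariant coherent risk measure of bounded losses on an atomless probability space. We do not assume continuity.

Such a measure is monotone and satisfies $T(a+bY)=a+bT(Y)$ for $b\ge0$. It also satisfies

$$
T(\mathsf E[Y\mid\mathcal G])\le T(Y)\quad\text{for every }\sigma\text{-field }\mathcal G \tag{2.3}
$$

(Jouini et al., 2006; Föllmer and Schied, 2016, Section 4.5).

Put $g(q)=T(B_q)$. This function is nondecreasing, and (2.3) gives $g(q)\ge q$ and $g(sq)\ge sg(q)$ for $s\in[0,1]$. It is therefore continuous on $(0,1]$.

Call $T$ *degenerate* if $g(0+)\ge1/2$; the essential supremum is an example. In that case $\mathcal R\ge1/16$ at every sample size, as one sees by comparing the constant arrays $\delta_0$ and $B_q$ and letting $q\downarrow0$. Otherwise choose $\alpha\in(0,1/2]$ with

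$$
g(\alpha)=\tfrac12,\qquad\text{and put}\qquad \tau=1-\alpha,\qquad \eta=\sup_{P\in\mathcal P}|T(P)-e_\tau(P)|. \tag{2.4}
$$

If $T$ is an expectile, (2.4) returns its level. Define also

$$
\Delta=\sup_{P\in\mathcal P,\ w\in[0,1]}\Big\{T\big(wP+(1-w)\delta_{T(P)}\big)-T(P)\Big\}.
$$

This is the largest increase in risk caused by mixing a loss with a sure loss of the same risk.

**Theorem 2.2 (Stability of the characterization of expectiles).** *If $T$ is not degenerate, then for every $P\in\mathcal P$,*

$$
e_\tau(P)-2\Delta\ \le\ T(P)\ \le\ e_\tau(P)+3\Delta .
$$

*In particular, $\eta\le3\Delta$.*

Convex level sets imply $\Delta=0$, so for nondegenerate measures the theorem contains the known characterization of expectiles. The bound is linear in $\Delta$, and its constants do not depend on $T$ or $\tau$.

We use two estimators, both based on the expectile score at level $\tau$. The first is

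$$
\widehat{\mathbf M}_1=\arg\min_{\mathbf A=\mathbf X\mathbf\Gamma}\ \sum_{i,j}\rho_\tau(Y_{ij}-\mathbf A_{ij})+2\lambda\|\mathbf A\|_*,\qquad \lambda=3\sqrt{p+m}. \tag{2.5}
$$

After the design is orthonormalized, this is the convex estimator of Chao et al. (2018).

For the second, let $\mathcal M$ be the set of matrices $\mathbf X\mathbf\Gamma$ of rank at most $r$ with entries in $[0,1]$. With $\omega(x)=\operatorname{sign}(x)(|x|-2\eta)_+$, define

$$
\widehat{\mathbf M}_2\in\arg\min_{\mathbf A\in\mathcal M}\max_{\mathbf B\in\mathcal M}S(\mathbf A,\mathbf B),\qquad
S(\mathbf A,\mathbf B)=\sum_{i,j}\omega(\mathbf B_{ij}-\mathbf A_{ij})\,\psi_\tau\Big(Y_{ij}-\frac{\mathbf A_{ij}+\mathbf B_{ij}}2\Big). \tag{2.6}
$$

This comparison ignores disagreements small enough to be explained by the difference between $T$ and $e_\tau$.

**Theorem 2.3 (Minimax optimality of expectile regression).** *Assume (A1), and let $T$ be a nondegenerate law-invariant coherent risk measure, with $\alpha$, $\tau$ and $\eta$ as in (2.4). Put*

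$$
\mathcal R^*=\eta^2+\min\{1,(\alpha N)^{-1}\}.
$$

*(a) For every design, $\mathcal R\ge\eta^2/36$. For every balanced design, $\mathcal R\ge c\,\mathcal R^*$.*

*(b) In the pure factor model, if $\alpha(n+m)\ge\log(n+m)$, then $\widehat{\mathbf M}_2$ has risk at most $C\,\mathcal R^*$. Hence $c\,\mathcal R^*\le\mathcal R\le C\,\mathcal R^*$.*

*(c) For every design, with probability at least $1-e^{-(p+m)}$,*

$$
\frac{\|\widehat{\mathbf M}_1-\mathbf M\|_{\rm F}^2}{nm}\le\frac{2\eta^2}{\alpha}+\frac{288}{\alpha^2N}.
$$

Theorems 2.2 and 2.3 are proved in Appendix B. In the pure factor model $e^{-(n+m)}\le1/N$. Thus $\widehat{\mathbf M}_1$, truncated to $[0,1]$, has risk at most $C\alpha^{-2}\mathcal R^*$. It is minimax rate optimal over all the measures whose level (2.4) is bounded away from one.

**Corollary 2.1 (Factorizable coherent measures).** *Under (A1), a law-invariant coherent risk measure satisfies $\mathcal R\to0$ as $N\to\infty$ if and only if it equals $e_\tau$ for some $\tau\in[1/2,1)$.*

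Necessity follows from Theorem 2.3(a) and the bound for degenerate measures. Sufficiency follows from Theorem 2.1, because expectiles are continuous on $\mathcal P$ and have convex level sets.

## 3 Replicates and Auxiliary Factor Models

Assumption (A2) holds for both results of this section. By Theorem 2.1, the limiting root mean squared error is therefore $D/2$.

### 3.1 Expected Shortfall

Expected shortfall at level $\tau$ is the mean of the upper fraction $\alpha$ of the distribution. By Rockafellar and Uryasev (2002),

$$
\mathrm{ES}_\tau(P)=\min_{v\in[0,1]}\ell_v(P),\qquad \ell_v(P)=v+\alpha^{-1}\mathsf E_P(Y-v)_+ , \tag{3.1}
$$

and the minimizers are the $\tau$-quantiles. Write $D_k$ for (2.2) with $T=\mathrm{ES}_\tau$, $k$ replicates and $L=0$.

**Theorem 3.1 (Expected shortfall).** *For laws on $[0,1]$ and $\tau\in[1/2,1)$,*

$$
D_1=\frac{\tau}{(1+\sqrt\tau)^2},\qquad\text{and}\qquad \frac1{32(k+1)^2}\le D_k\le\frac{\pi^2}{4(1-\tau)k^2}\quad\text{for all }k\ge1 .
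$$

At $\tau=0.975$, with one observation per entry, the limiting root mean squared error is about $0.123$. The positivity of $D_1$ is not caused by atoms. By (3.1), a proper mixture of any two laws with equal expected shortfall and no common $\tau$-quantile has a strictly larger expected shortfall.

**Remark 3.1 (Comparison with entrywise estimation).** Fix $\tau$. The sample expected shortfall of $k$ draws from $B_\alpha$ has bias of order $k^{-1/2}$. The mean of any statistic of $k$ draws from $B_q$ is a polynomial of degree at most $k$ in $q$, whereas $\mathrm{ES}_\tau(B_q)=\min(q/\alpha,1)$. Bernstein's theorem on approximating a kink then gives a worst-case bias of order at least $k^{-1}$. The order $k^{-2}$ is attainable because the factor model constrains the risk of every entry, which is more informative than constraining an average risk.

### 3.2 Spectral Risk Measures

Expected shortfall can instead be paired with the $\tau$-quantile. On the laws that dominate a fixed positive multiple of Lebesgue measure on $[0,1]$, this pair is continuous and has convex level sets (compare Fissler and Ziegel, 2016). On that class one auxiliary factor model gives $D=0$.

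No finite number suffices for the spectral measures

$$
T(P)=\int_0^1 g\{P(Y>y)\}\,dy
$$

when the distortion $g$ is strongly concave. An example is $g(q)=2q-q^2$, for which $T$ is the expected maximum of two draws.

**Theorem 3.2 (Auxiliary factor models).** *Let $\mathcal P$ be all laws on $[0,1]$ and $k=1$. Let $g$ be nondecreasing and twice continuously differentiable, with $g(0)=0$, $g(1)=1$ and $0<c_1\le-g''\le c_2$. Then for every $L\ge0$,*

$$
\frac{c_1}{24(L+2)^2}\ \le\ \inf_U D\ \le\ \frac{c_2}{2(L+1)^2},
$$

*where the infimum runs over all weakly continuous $U:\mathcal P\to[0,1]^L$.*

The two remedies are thus complementary. No fixed number of replicates gives $D=0$ for expected shortfall. For the expected maximum of two draws, two replicates do, but no fixed number of continuous auxiliary functionals does. Both theorems are proved in Appendix C.

## 4 Conclusions

With independent entries and a continuous functional on a weakly compact class, the limiting minimax risk of a factor model is determined by the mixtures of the level sets. For bounded responses observed once, the unavoidable error for a nondegenerate law-invariant coherent measure is at least a sixth of its distance to an explicit expectile. This gives a statistical reason for using expectiles in tail factor models.

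Some questions remain open. We do not have polynomial-time versions of the estimators behind Theorem 2.1 and Theorem 2.3(b), and the guarantee for the convex estimator loses a factor that depends on the level. The stability bound is proved only for bounded responses. Finally, Theorem 3.1 gives the order in $k$ but not the sharp dependence on $\tau$.

# APPENDIX

## APPENDIX A: Proof for Theorem 2.1

### A.1 Lower Bound

Take $\mu,\mu'$ as in (2.2). Draw all the $P_{ij}$ independently from $\mu$, or all from $\mu'$. By (A1), constant matrices have the form (2.1), so both priors are supported on the model. The data have the same law under the two priors, and

$$
(x-t)^2+(x-t')^2\ge(t-t')^2/2\quad\text{for every }x .
$$

Thus every estimator has average risk at least $(t-t')^2/4$ under one of the priors. Taking the supremum gives $\mathcal R\ge D^2/4$. This argument does not use (A2).

### A.2 Upper Bound

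Fix $\epsilon\in(0,1)$.

*Step 1: tests between cells.* Divide $[0,1]^{L+1}$, which contains the range of $(T,U)$, into cubic cells of side $1/J$. Let $t_a$ be the first coordinate of the center of cell $a$. Call two cells *far* if $|t_a-t_b|>D+\epsilon$.

Let $K_a$ be the set of all $Q_\mu$ with $\mu$ supported on the laws whose value $(T,U)$ lies in the closure of $a$. By (A2), the probability measures on $\mathcal P$ form a weakly compact set, and $\mu\mapsto Q_\mu$ is continuous. Hence $K_a$ is convex and weakly compact.

For all large $J$, far cells have disjoint sets $K_a$ and $K_b$. Otherwise, choose along a sequence $J\to\infty$ measures $\mu_J,\mu_J'$ on far cells with $Q_{\mu_J}=Q_{\mu_J'}$. Along a subsequence the cells shrink to points and the measures converge. The limits have equal mixtures and levels at least $D+\epsilon$ apart, which contradicts (2.2).

Fix such a $J\ge1/\epsilon$. Disjoint compact convex sets of laws are strictly separated by a bounded continuous function. Since there are finitely many cells, we obtain $\gamma>0$ and functions $V_{ab}=-V_{ba}$, with $|V_{ab}|\le1$, such that

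$$
\int V_{ab}\,dP^{\otimes k}\ge\gamma\quad\text{whenever }(T,U)(P)\in a\text{ and }a,b\text{ are far}. \tag{A.1}
$$

If $K_a$ or $K_b$ is empty, a constant function suffices. Put $V_{ab}=0$ for cells that are not far.

*Step 2: a confidence set.* An array $(P_{ij})$ in the model determines a *pattern* $A=(A_{ij})$, which records the cell of each $(T,U)(P_{ij})$. Let $\mathcal A$ be the set of these patterns.

The entries of a matrix of the form (2.1) are polynomials of degree two in $d=r(p+m)$ real variables. Any $s\ge d$ such polynomials take at most $(Cs/d)^d$ sign vectors in $\{-1,0,1\}^s$ (Warren, 1968; Pollack and Roy, 1993). Apply this to the $s=nmJ$ polynomials $\mathbf M_{ij}-l/J$, $1\le l\le J$, and likewise to each auxiliary matrix. For $N\ge1$ it gives

$$
\log|\mathcal A|\le(L+1)\,nm\,\frac{\log(CNJ)}N. \tag{A.2}
$$

For $A,B\in\mathcal A$, let $f(A,B)$ be the number of entries at which the two cells are far. Define

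$$
\mathcal F=\Big\{A\in\mathcal A:\ \sum_{i,j}V_{A_{ij}B_{ij}}(Y_{ij})\ge\gamma f(A,B)-\gamma\epsilon^2nm\ \text{ for all }B\in\mathcal A\Big\}.
$$

By (A.1) and Hoeffding's inequality, the true pattern lies outside $\mathcal F$ with probability at most $|\mathcal A|\exp(-\gamma^2\epsilon^4nm/2)$. By (A.2) and $nm\ge N$, this tends to zero as $N\to\infty$, uniformly over the model.

If $A,B\in\mathcal F$, add the defining inequalities for $(A,B)$ and $(B,A)$. Antisymmetry gives

$$
f(A,B)\le\epsilon^2nm\qquad\text{for all }A,B\in\mathcal F. \tag{A.3}
$$

*Step 3: the center of $\mathcal F$.* Let $Z,Z'$ be i.i.d. with finitely many values in $[0,1]$, and put $q=\mathrm P(|Z-Z'|>D+\epsilon)$. We claim that

$$
\operatorname{Var}Z\le(D+\epsilon)^2/4+2\sqrt q. \tag{A.4}
$$

We may assume $q<1/4$. Let $z_1$ be the smallest value with $\mathrm P(Z\le z_1)>\sqrt q$, and $z_2$ the largest with $\mathrm P(Z\ge z_2)>\sqrt q$. Then $Z\in[z_1,z_2]$ with probability at least $1-2\sqrt q$. Also $z_2-z_1\le D+\epsilon$, since otherwise $q\ge\mathrm P(Z\le z_1,\,Z'\ge z_2)>q$. Centering at $(z_1+z_2)/2$ proves (A.4).

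Write $t_A=(t_{A_{ij}})$. If $\mathcal F$ is nonempty, let $\widehat{\mathbf M}$ minimize $\max_{A\in\mathcal F}\|\widehat{\mathbf M}-t_A\|_{\rm F}^2$ over $[0,1]^{n\times m}$. Otherwise put $\widehat{\mathbf M}=0$. By the minimax theorem, the minimum equals

$$
\max_\nu\sum_{i,j}\operatorname{Var}_{A\sim\nu}(t_{A_{ij}}),
$$

where $\nu$ runs over the probability measures on $\mathcal F$. By (A.3), (A.4) and Jensen's inequality, this is at most $nm\{(D+\epsilon)^2/4+2\epsilon\}$.

When the true pattern is in $\mathcal F$, we conclude that

$$
(nm)^{-1/2}\|\widehat{\mathbf M}-\mathbf M\|_{\rm F}\le\{(D+\epsilon)^2/4+2\epsilon\}^{1/2}+\epsilon .
$$

On the complementary event the loss is at most one. Let $N\to\infty$ and then $\epsilon\to0$. □

## APPENDIX B: Proofs for Section 2.3

### B.1 Proof for Theorem 2.2

The expectile of a Bernoulli law is

$$
g_\tau(q)=e_\tau(B_q)=\frac{\tau q}{s(q)},\qquad s(q)=\tau q+\alpha(1-q).
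$$

Thus $g$ and $g_\tau$ agree at $0$, $\alpha$ and $1$. To *merge* atoms means to replace them by one atom at their barycenter. By (2.3), merging does not increase $T$. If all the merged atoms lie weakly on one side of the expectile, it leaves the expectile unchanged.

*Step 1: $g\le g_\tau+2\Delta$.* Every law $Q=wB_\alpha+(1-w)\delta_{1/2}$ has $e_\tau(Q)=1/2$ and $T(Q)\le1/2+\Delta$.

- If $0<q<\alpha$, take $w=q/\alpha$ and merge the atoms at $0$ and $1/2$.
- If $\alpha<q<1$, take $w=(1-q)/\tau$ and merge the atoms at $1/2$ and $1$.

In both cases the result is the law of $a+lZ$, with $Z\sim B_q$ and $l\ge1/2$. It satisfies $a+lg_\tau(q)=1/2$ and $a+lg(q)\le1/2+\Delta$. Subtracting proves the claim.

*Step 2: $g_\tau\le g+2\Delta$.* Put $x=g(q)$. Every law $Q=wB_q+(1-w)\delta_x$ has $T(Q)\le x+\Delta$.

If $0<q<\alpha$, take $w=\tau/(1-q)$ and merge the atoms at $x$ and $1$. The result is the law of $lZ$, with $Z\sim B_\alpha$ and

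$$
\alpha l=\frac{\tau q+(\alpha-q)x}{1-q}.
$$

Its risk is $l/2$, so $l\le2(x+\Delta)$. Rearranging gives

$$
\tau q\le x\,s(q)+2\alpha(1-q)\Delta\le(x+2\Delta)s(q).
$$

If $\alpha<q<1$, take $w=\alpha/q$ and merge the atoms at $0$ and $x$. The result is the law of $1-l+lZ$, with $Z\sim B_\alpha$ and

$$
\tau l=\frac{\alpha(1-q)+(q-\alpha)(1-x)}{q}.
$$

Its risk is $1-l/2$, so $l\ge2(1-x-\Delta)$. Rearranging gives

$$
\alpha(1-q)\ge(1-x)s(q)-2\tau q\Delta\ge(1-x-2\Delta)s(q).
$$

In both cases, division by $s(q)$ gives $g_\tau(q)\le x+2\Delta$.

*Step 3: arbitrary laws.* Let $Y\sim P$ be nonconstant and $t=e_\tau(P)$. The conditional expectation of $Y$ given $\mathbf 1\{Y>t\}$ has the form $a+lZ$, with $Z$ Bernoulli and $l\le1$. Its expectile is still $t$. By (2.3) and Step 2, $T(P)\ge t-2\Delta$.

For the other direction, spread each value in $[0,t]$ to the endpoints $\{0,t\}$, and each value in $[t,1]$ to $\{t,1\}$, preserving its mean. This leaves $\mathsf E(Y-t)_+$ and $\mathsf E(t-Y)_+$ unchanged. It produces a law $Q=wB_q+(1-w)\delta_t$ with $g_\tau(q)=t$, and $T(P)\le T(Q)$ by (2.3).

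Put $x=\max\{g(q),t\}$, so that $x\le t+2\Delta$ by Step 1. Choose $b\in[0,1]$ so that the law $P'$ of $b+(1-b)Z$, $Z\sim B_q$, has $T(P')=x$. The law $wP'+(1-w)\delta_x$ stochastically dominates $Q$. Hence

$$
T(P)\le T(Q)\le x+\Delta\le t+3\Delta .
$$

Constant variables satisfy both bounds trivially. □

### B.2 Proof for Theorem 2.3(a)

Apply Appendix A.1 to the prior that gives weight $w$ to $P$ and $1-w$ to $\delta_{T(P)}$, and to the point mass at their mixture. With Theorem 2.2, this gives

$$
\mathcal R\ge\Delta^2/4\ge\eta^2/36 .
$$

Now let the design be balanced, and put $h=\min\{1,(16\alpha N)^{-1/2}\}$. It remains to show that $\mathcal R\ge ch^2$. If $\Delta>h/16$, this follows from the last display. Assume therefore that $\Delta\le h/16$.

Let $q=\alpha(1-h)$. Then

$$
g_\tau(q)\le\frac{1-h}{2-h}\le\frac12-\frac h4,
$$

and Step 1 of Appendix B.1 gives $g(\alpha)-g(q)\ge h/8$. The Kullback–Leibler divergence of $B_q$ from $B_\alpha$ is at most $(\alpha h)^2/(\alpha\tau)\le2\alpha h^2$.

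We partition the entries into blocks.

- If $m\ge p$, combine the row groups into $r$ sets of at most $2n/r$ rows. A block is one such set in one column.
- If $m<p$, divide the columns into $r$ sets of at most $2m/r$ columns. A block is one row group in one such set.

In both cases a block has at most $4N$ entries, and every matrix that is constant on the blocks has the form (2.1).

Assign $B_\alpha$ or $B_q$ to each block by independent fair coins. Changing one coin changes the law of the data by a divergence of at most $8N\alpha h^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The two-point bound, applied to each entry conditionally on the other coins, gives a Bayes risk of at least $(h/8)^2(1-1/2)/4$ per entry. Thus $\mathcal R\ge ch^2$. □

### B.3 Proof for Theorem 2.3(b)

Write $e_{ij}=e_\tau(P_{ij})$ and $\xi_{ij}=\psi_\tau(Y_{ij}-e_{ij})$, so that $|e_{ij}-\mathbf M_{ij}|\le\eta$. The $\xi_{ij}$ are independent and centered, and take values in $[-\alpha,\tau]$. Moreover,

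$$
\mathsf E\xi_{ij}^2\le\mathsf E|\xi_{ij}|=2\alpha\,\mathsf E(e_{ij}-Y_{ij})_+\le2\alpha .
$$

Let $\mathbf B\in\mathcal M$ and $\mathbf H=\mathbf B-\mathbf M$, and apply $\omega$ entrywise. If $\omega(\mathbf H_{ij})\ne0$, then $\mathbf M_{ij}+\mathbf H_{ij}/2-e_{ij}$ has the sign of $\omega(\mathbf H_{ij})$ and at least half its size. The slopes of $\psi_\tau$ are at least $\alpha$, so

$$
S(\mathbf M,\mathbf B)\le\langle\omega(\mathbf H),\xi\rangle-\frac\alpha2\|\omega(\mathbf H)\|_{\rm F}^2\le W-\frac\alpha4\|\omega(\mathbf H)\|_{\rm F}^2, \tag{B.1}
$$

where

$$
W=\sup_{\mathbf H\in\mathcal M-\mathbf M}\Big\{\langle\omega(\mathbf H),\xi\rangle-\frac\alpha4\|\omega(\mathbf H)\|_{\rm F}^2\Big\}.
$$

By (2.6) and (B.1), $S(\widehat{\mathbf M}_2,\mathbf M)\le\max_{\mathbf B}S(\mathbf M,\mathbf B)\le W$. Put $\widehat{\mathbf H}=\widehat{\mathbf M}_2-\mathbf M$. Since $S$ is antisymmetric, another use of (B.1) gives $\|\omega(\widehat{\mathbf H})\|_{\rm F}^2\le8W/\alpha$. The inequality $x^2\le2\omega(x)^2+8\eta^2$ now yields

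$$
\|\widehat{\mathbf H}\|_{\rm F}^2\le\frac{16W}\alpha+8\eta^2nm,\qquad
W\le\alpha\eta^2nm+\sup_{\mathbf H}\Big\{\langle\omega(\mathbf H),\xi\rangle-\frac\alpha8\|\mathbf H\|_{\rm F}^2\Big\}. \tag{B.2}
$$

Let $\zeta=\xi-\xi'$, where $\xi'$ is an independent copy of $\xi$. By Jensen's inequality, replacing $\xi$ by $\zeta$ does not decrease the expectation of the last supremum.

We use the contraction inequality with an offset (Meir and Zhang, 2003, Lemma 5). If the $\sigma_l$ are independent random signs, $\phi_l$ is $b_l$-Lipschitz and $O$ is any function, then

$$
\mathsf E\sup_x\Big\{\sum_l\sigma_l\phi_l(x_l)-O(x)\Big\}\le\mathsf E\sup_x\Big\{\sum_l\sigma_lb_lx_l-O(x)\Big\}.
$$

The entries of $\zeta$ are independent and symmetric, and $\omega$ is $1$-Lipschitz. Conditioning on the $|\zeta_{ij}|$ therefore allows us to replace $\omega(\mathbf H)$ by $\mathbf H$.

Since $\operatorname{rank}(\mathbf H)\le2r$, we have $\langle\mathbf H,\zeta\rangle\le\sqrt{2r}\,\|\zeta\|\,\|\mathbf H\|_{\rm F}$. Maximizing over $\|\mathbf H\|_{\rm F}$ gives

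$$
\mathsf EW\le\alpha\eta^2nm+4r\,\mathsf E\|\zeta\|^2/\alpha .
$$

An $n\times m$ matrix with independent symmetric entries, bounded by one and of variance at most $v$, has expected squared spectral norm at most $C\{v(n+m)+\log(n+m)\}$ (Bandeira and van Handel, 2016, Corollary 3.12, applied to the symmetric dilation). Here $v=4\alpha$, so the assumption of (b) gives $\mathsf E\|\zeta\|^2\le C\alpha(n+m)$.

By (B.2), the risk is at most $24\eta^2+C/(\alpha N)$. It is also at most one. □

### B.4 Proof for Theorem 2.3(c)

Let $\mathbf\Pi$ be the projection on the column space of $\mathbf X$. For unit vectors $u$ and $v$, Hoeffding's inequality gives $\mathrm P(u^\top\xi v>s)\le e^{-2s^2}$. Take $1/4$-nets of the unit spheres of that column space and of $\mathbb R^m$. Then

$$
\mathrm P(\|\mathbf\Pi\xi\|>\lambda)\le9^{p+m}e^{-\lambda^2/2}\le e^{-(p+m)} .
$$

Work on the event $\|\mathbf\Pi\xi\|\le\lambda$, and put $\mathbf H=\widehat{\mathbf M}_1-\mathbf M$. The optimality condition for (2.5) gives

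$$
\langle\psi_\tau(\mathbf Y-\widehat{\mathbf M}_1),\mathbf H\rangle\ge\lambda(\|\mathbf M+\mathbf H\|_*-\|\mathbf M\|_*)\ge\lambda\big(\|\mathbf H\|_*-2\sqrt{2r}\,\|\mathbf H\|_{\rm F}\big). \tag{B.3}
$$

For the second inequality, follow Negahban and Wainwright (2011) and write $\mathbf H=\mathbf H'+\mathbf H''$, where $\mathbf H''$ is the part orthogonal to both the row and column spaces of $\mathbf M$. Then $\|\mathbf M+\mathbf H''\|_*=\|\mathbf M\|_*+\|\mathbf H''\|_*$ and $\|\mathbf H'\|_*\le\sqrt{2r}\,\|\mathbf H\|_{\rm F}$.

On the other hand, for some $w_{ij}\in[\alpha,\tau]$,

$$
\psi_\tau(Y_{ij}-\widehat{\mathbf M}_{1,ij})=\xi_{ij}-w_{ij}(\mathbf H_{ij}+\mathbf M_{ij}-e_{ij}).
$$

Since $x(x+y)\ge(x^2-y^2)/2$, the left side of (B.3) is at most

$$
\lambda\|\mathbf H\|_*-\frac\alpha2\|\mathbf H\|_{\rm F}^2+\frac{\eta^2nm}2 .
$$

Combining the two bounds gives $\alpha\|\mathbf H\|_{\rm F}^2\le\eta^2nm+4\sqrt{2r}\,\lambda\|\mathbf H\|_{\rm F}$. Hence

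$$
\|\mathbf H\|_{\rm F}^2\le\frac{2\eta^2nm}\alpha+\frac{32r\lambda^2}{\alpha^2},
$$

which is the claim. □

## APPENDIX C: Proofs for Section 3

### C.1 Proof for Theorem 3.1

*The value of $D_1$.* Let $\mu,\mu'$ have levels $t<t'$ and a common mixture $Q$. By (3.1), $t'\le\ell_v(Q)$ for every $v\in[0,1]$. Choose

$$
v=\frac{\tau t}{1-\alpha t},\qquad\text{so that}\qquad t-v=\alpha t(1-v).
$$

Let $P$ have expected shortfall $t$, and let $u\le t$ be a $\tau$-quantile of $P$. Then $\mathsf E_P(Y-u)_+=\alpha(t-u)$. If $u\le v$, then

$$
\mathsf E_P(Y-v)_+\le\frac{1-v}{1-u}\,\alpha(t-u)\le\alpha t(1-v).
$$

If $u>v$, then

$$
\mathsf E_P(Y-v)_+\le u-v+\alpha(t-u)\le t-v=\alpha t(1-v).
$$

Integration over $\mu$ gives $\ell_v(Q)\le v+t(1-v)$, and therefore

$$
t'-t\le\frac{\tau t(1-t)}{1-\alpha t}. \tag{C.1}
$$

For each $t\in(0,1)$, equality is attained. The laws $B_{\alpha t}$ and $\delta_t$ have expected shortfall $t$. Their mixture with weight $\tau/(1-\alpha t)$ on $B_{\alpha t}$ puts mass $\tau$ at zero, and its expected shortfall is $t$ plus the right side of (C.1).

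Finally, with $t_*=(1+\sqrt\tau)^{-1}$,

$$
t_*^2(1-\alpha t)-t(1-t)=(t-t_*)^2 .
$$

The maximum of the right side of (C.1) is thus $\tau t_*^2$.

*Upper bound for $D_k$.* The case $k=1$ is trivial, so let $k\ge2$. Let $C_k$ be the Chebyshev polynomial of degree $k$, and put

$$
h(z)=-(1-z)\,C_k(1-2z),\qquad z_1=\sin^2\frac{\pi}{2k}.
$$

On $[0,1]$ we have $|h(z)|\le1-z$. Also $h(0)=-1$, $h'(0)=1+2k^2$ and $h(z_1)=1-z_1$. Hence $h$ has its unique minimum over $[0,1]$ at zero. It attains its maximum at some $z_*\in(0,z_1]$, where $h'(z_*)=0$.

Suppose that $\mu,\mu'$ have levels $t,t'$ with $t'-t\ge z_1/\alpha$. Put $R=(t'-t)/z_*$, so that $R\ge1/\alpha$, and define

$$
F(x)=h'\Big(\frac{x-t}R\Big),\qquad \Phi(P)=\int_0^1F\{\ell_v(P)\}\,dv .
$$

The polynomial $F$ has degree $k$, and $\ell_v(P)$ is an expectation under $P$. Therefore $\Phi(P)$ is the expectation of a bounded function under $P^{\otimes k}$. We show that $\Phi$ separates the two levels.

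Let $s=\mathrm{ES}_\tau(P)$, and let $V$ be uniform on $[0,1]$. The function $v\mapsto\ell_v(P)$ is convex, has minimum $s$ and is at most $1/\alpha$. The length of its sublevel set at height $x$ is consequently concave in $x\ge s$. So $\ell_V(P)$ has a nonincreasing density on $(s,\infty)$, together with a possible atom at $s$. Its law is a mixture of uniform laws on intervals $[s,x]$ with $s\le x\le1/\alpha$, where $x=s$ stands for the point mass.

For $x>s$, the average of $F$ over $[s,x]$ is

$$
\frac R{x-s}\Big\{h\Big(\frac{x-t}R\Big)-h\Big(\frac{s-t}R\Big)\Big\}.
$$

For $s\in\{t,t'\}$ both arguments of $h$ lie in $[0,1]$.

- If $s=t$, these averages are positive because $h$ is minimal only at zero, and $F(t)>0$. Thus $\Phi(P)>0$.
- If $s=t'$, they are nonpositive because $h$ is maximal at $z_*$, and $F(t')=0$. Thus $\Phi(P)\le0$.

It follows that $Q_\mu\ne Q_{\mu'}$. Hence $D_k\le z_1/\alpha\le\pi^2/(4\alpha k^2)$.

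*Lower bound for $D_k$.* Put $K=2k+2$. For $\theta\in[0,1]$, let $P_\theta$ have

- mass $\alpha(1-\theta)^2/4$ at $1$;
- mass $\alpha(1+\theta)/2-\alpha(1-\theta)^2/4$ at $1/2$;
- mass $\alpha/K$ at each point $\{1-(2a-1)/K\}/2$, for $a=1,\dots,K/2$;
- the remaining mass at $0$.

All these masses are nonnegative, because $\alpha\le1/2$.

The upper fraction $\alpha$ of $P_\theta$ consists of the atoms at $1$ and $1/2$, and of the upper fraction $1-\theta$ of the third group. Let $I$ be the piecewise linear interpolant of $s\mapsto s/2-s^2/4$ at the multiples of $2/K$. The slopes of $I$ are the points of the third group, so

$$
\mathrm{ES}_\tau(P_\theta)=\frac{1+\theta}4+\frac{(1-\theta)^2}8+\frac12I(1-\theta).
$$

If $I$ is replaced by the parabola it interpolates, the right side is identically $1/2$. At the midpoint of each interpolation interval, $I$ lies $1/(4K^2)$ below the parabola. Hence, for $l=0,\dots,K$,

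$$
\mathrm{ES}_\tau(P_{l/K})=\begin{cases}1/2,& l\text{ even},\\ 1/2-1/(8K^2),& l\text{ odd}.\end{cases}
$$

The probabilities of $P_\theta^{\otimes k}$ are polynomials in $\theta$ of degree at most $2k<K$. Their $K$th finite differences vanish:

$$
\sum_{l=0}^K(-1)^l\binom Kl P_{l/K}^{\otimes k}=0 .
$$

The weights $2^{1-K}\binom Kl$ on the even indices and on the odd indices thus define two priors with the same mixture. This gives $D_k\ge1/(8K^2)=1/\{32(k+1)^2\}$. □

### C.2 Proof for Theorem 3.2

*Lower bound.* For $x$ on the unit sphere of $\mathbb R^{L+2}$, divide $[0,1]$ into consecutive intervals of lengths $x_1^2,\dots,x_{L+2}^2$. On the $l$th interval, let $h_x(y)$ be $\operatorname{sign}(x_l)$ times the distance from $y$ to the nearer endpoint of that interval.

The function $h_x$ is $1$-Lipschitz and vanishes at $0$ and $1$. Thus $y+h_x(y)$ is the distribution function of a law $P_x$ on $[0,1]$. The map $x\mapsto h_x$ is odd and continuous in the supremum norm.

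Apply the Borsuk–Ulam theorem to the continuous map $x\mapsto(T,U)(P_x)\in\mathbb R^{L+1}$. It gives an $x$ with $(T,U)(P_x)=(T,U)(P_{-x})$. The equal mixture of $P_x$ and $P_{-x}$ is the uniform law $\Lambda$ on $[0,1]$. By strong concavity of $g$,

$$
D\ge T(\Lambda)-\frac{T(P_x)+T(P_{-x})}2\ge\frac{c_1}2\int_0^1h_x^2=\frac{c_1}{24}\sum_lx_l^6\ge\frac{c_1}{24(L+2)^2}.
$$

*Upper bound.* For $l=1,\dots,L$, let $U_l(P)$ be the quantile of $(P+\Lambda)/2$ at level $l/(L+1)$. This quantile is unique, so $U_l$ is weakly continuous. Put $U_0=0$ and $U_{L+1}=1$.

Let $\mu$ have level $t$, and write $F_P$ for the distribution function of $P$. The vector $U$ is constant under $\mu$, and for $U_l<y<U_{l+1}$,

$$
\frac{2l}{L+1}\le F_P(y)+y\le\frac{2(l+1)}{L+1}.
$$

Hence $\operatorname{Var}_\mu F_P(y)\le(L+1)^{-2}$ for almost every $y$. Taylor's formula for $g$ then gives

$$
0\le T(Q_\mu)-t\le\frac{c_2}2\int_0^1\operatorname{Var}_\mu F_P(y)\,dy\le\frac{c_2}{2(L+1)^2}.
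$$

Two priors with the same mixture therefore have levels at most $c_2/\{2(L+1)^2\}$ apart. □
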